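# A Short Proof of ε-Strong Duality for Convex Semidefinite Optimization Problems with Conic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimization of a finite convex function over a closed convex cone, subject to a linear matrix inequality, is studied. Under a closed cone condition, Lee and Lee showed that every ε-approximate solution can be completed by a multiplier to a 2ε-approximate solution of a Wolfe-type dual problem. We give a short proof under the same hypotheses, using one separation of two cones and the bipolar theorem. The proof also replaces 2ε by ε, and an example shows that this bound cannot be lowered.

## 1. Introduction

A convex semidefinite optimization problem asks for the infimum of a convex function on the solution set of a linear matrix inequality. Here the function is finite on $\mathbb R^m$, and the variable is also confined to a closed convex cone.

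Lagrangian duality for such problems holds when a certain cone built from the constraints is closed. For general convex programs, see Jeyakumar, Dinh and Lee [1], and the treatment through conjugate duality by Boţ and Wanka [2].

For approximate solutions, Kim and Lee [3] obtained ε-duality theorems without the conic constraint, and Lee and Lee [4] extended them to the present setting. The main result of [4] is its ε-strong duality theorem [4, Theorem 3.3]. The proof passes through three separate duality results:

1. the formula for the epigraph of the conjugate of a sum;
2. an asymptotic Farkas lemma;
3. the sum rule for ε-subdifferentials.

One can replace the first two by quoting Lagrangian duality, but this moves their work into the citation and leaves the third in place.

Our aim is to prove the theorem, under the same closed cone condition, without any of these results. We separate the cone generated by a shifted strict epigraph of the objective from the dual of the cone in the hypothesis. This gives multipliers for the matrix constraint and the conic constraint together. Keeping both, we obtain dual feasibility by substitution, and the error is ε instead of 2ε. The error ε was observed in [4, Example 3.6] for one particular problem.

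The devices used are classical. Passing from convex sets to the cones they generate is standard [5]. For linear conic programs with an attained optimum, a separation of cones followed by an appeal to closedness appears in Lourenço [6, Theorem 2], who credits the result to Kurcyusz. Lemma 3.1 below is a form of the Lagrangian duality in [1, 2], and its statement is not claimed as new. Splitting an error into two nonnegative slacks is the elementary step in the usual proof of the sum rule [7]. What we contribute is the direct proof assembled from these ideas, with the sharp error bound.

## 2. Preliminaries

We follow the notation of [4]. Let $S_n$ be the space of real symmetric $n\times n$ matrices with inner product $\operatorname{Tr}[MN]$, and let $S\subset S_n$ be the positive semidefinite cone. Fix a convex function $f:\mathbb R^m\to\mathbb R$, a closed convex cone $C\subset\mathbb R^m$, and $F_0,\dots,F_m\in S_n$. The primal problem is

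$$
\text{(SDP)}\qquad \text{minimize } f(x)\quad\text{subject to}\quad F(x):=F_0+\sum_{i=1}^m x_iF_i\in S,\quad x\in C. \tag{2.1}
$$

Denote its feasible set by $A$, and put

$$
\hat F^*(Z):=(\operatorname{Tr}[ZF_1],\dots,\operatorname{Tr}[ZF_m]),\qquad L(x,Z):=f(x)-\operatorname{Tr}[ZF(x)]. \tag{2.2}
$$

A cone is a nonempty set closed under multiplication by positive scalars. The dual of a cone $K$ is $K^+:=\{v\mid \langle v,k\rangle\ge0\ \text{for all } k\in K\}$, and we write $C^*:=-C^+$. Since $S^+=S$, we have $L(x,Z)\le f(x)$ whenever $x\in A$ and $Z\in S$.

**Definition 2.1.** Let $\eta\ge0$.

(1) The η-subdifferential of $f$ at $y$ is
$$\partial_\eta f(y):=\{v\mid f(x)\ge f(y)+\langle v,x-y\rangle-\eta\ \text{ for all } x\in\mathbb R^m\}.$$

(2) The η-normal set to $C$ at $y\in C$ is
$$N_C^\eta(y):=\{w\mid \langle w,x-y\rangle\le\eta\ \text{ for all } x\in C\}.$$

(3) A feasible point of a minimization or maximization problem is an η-approximate solution if no feasible point improves on its objective value by more than η.

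**Definition 2.2.** The closed cone condition is the requirement that the convex cone

$$
D:=\big\{\big(\hat F^*(Z)-c,\ -\operatorname{Tr}[ZF_0]-\delta\big)\ \big|\ Z\in S,\ c\in C^*,\ \delta\ge0\big\}\subset\mathbb R^{m+1} \tag{2.3}
$$

be closed.

The cone $D$ is the set in [4, (3.13)], with its two nonnegative scalar parameters merged into one.

Besides the continuity of finite convex functions [5, Corollary 10.1.1], we use only the following two basic forms of hyperplane separation.

**Proposition 2.3** (see [5, Theorems 11.3, 11.7 and 14.1]). *Let $K$ be a convex cone in a Euclidean space.*

(i) *If $U$ is an open convex cone disjoint from $K$, then some linear functional is nonnegative on $K$ and negative on $U$.*

(ii) *If $K$ is closed, then $K^{++}=K$ (the bipolar theorem).*

The inequality on $U$ is strict because a nonzero linear functional has no maximum on an open set.

## 3. ε-Duality Theorem

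We first construct the two multipliers. The inequality they satisfy holds on all of $\mathbb R^m$, which is why no sum rule will be needed.

**Lemma 3.1.** *Suppose that $D$ is closed, $A\neq\emptyset$, and $p:=\inf_A f$ is finite. Then there are $\bar Z\in S$ and $\bar c\in C^*$ such that*

$$
L(x,\bar Z)+\langle \bar c,x\rangle\ge p\qquad\text{for all } x\in\mathbb R^m. \tag{3.1}
$$

*Proof.* If $d\in D$ has parameters $(Z,c,\delta)$ in (2.3), then

$$
\langle d,(x,-1)\rangle=\operatorname{Tr}[ZF(x)]-\langle c,x\rangle+\delta. \tag{3.2}
$$

As $S^+=S$ and $C^{++}=C$, it follows that $(x,-1)\in D^+$ if and only if $x\in A$. Let

$$
U:=\{\,t\,(x,-1,r)\mid t>0,\ x\in\mathbb R^m,\ r>f(x)-p\,\}\subset\mathbb R^{m+2}.
$$

This cone is convex because $f$ is convex, and open because $f$ is continuous. It is disjoint from $D^+\times\{0\}$, since a common point would give $x\in A$ with $f(x)<p$.

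By Proposition 2.3(i), the inner product with some $(d,-\lambda)\in\mathbb R^{m+1}\times\mathbb R$ is nonnegative on $D^+\times\{0\}$ and negative on $U$. Thus $d\in D^{++}=D$, and

$$
\langle d,(x,-1)\rangle<\lambda r\qquad\text{whenever } r>f(x)-p. \tag{3.3}
$$

For $x\in A$, the left side is nonnegative and $r>0$, so $\lambda>0$. Let $(\bar Z,\bar c,\bar\delta)$ be parameters of $d/\lambda\in D$. Divide (3.3) by $\lambda$, let $r$ decrease to $f(x)-p$, and use (3.2) and $\bar\delta\ge0$. This gives (3.1). ∎

For $\varepsilon\ge0$, the Wolfe-type dual problem of [4] is

$$
\text{(SDD)}\qquad
\begin{aligned}
&\text{maximize} && L(y,Z)\\
&\text{subject to} && 0\in\partial_{\varepsilon_0}f(y)-\hat F^*(Z)+N_C^{\varepsilon_1}(y),\\
& && y\in C,\quad Z\in S,\quad \varepsilon_0,\varepsilon_1\ge0,\quad \varepsilon_0+\varepsilon_1\le\varepsilon.
\end{aligned} \tag{3.4}
$$

A pair $(y,Z)$ is called feasible if these constraints hold for some $\varepsilon_0,\varepsilon_1$. The next statement is [4, Theorem 3.2], and we include a condensed form of its proof.

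**Theorem 3.2** (ε-weak duality). *If $x\in A$ and $(y,Z)$ is feasible for SDD, then $L(y,Z)\le f(x)+\varepsilon$.*

*Proof.* Write $\hat F^*(Z)=v+w$ with $v\in\partial_{\varepsilon_0}f(y)$ and $w\in N_C^{\varepsilon_1}(y)$. Then

$$
\operatorname{Tr}[ZF(x)]-\operatorname{Tr}[ZF(y)]=\langle v+w,x-y\rangle\le f(x)-f(y)+\varepsilon_0+\varepsilon_1.
$$

Hence $L(y,Z)\le L(x,Z)+\varepsilon\le f(x)+\varepsilon$. ∎

**Theorem 3.3** (ε-strong duality). *Suppose that $D$ is closed. Let $\varepsilon\ge0$, and let $\bar x$ be an ε-approximate solution of SDP. Then there is $\bar Z\in S$ for which $(\bar x,\bar Z)$ is an ε-approximate solution of SDD, and in particular a 2ε-approximate solution.*

*Proof.* The value $p=\inf_A f$ is finite, since $f(\bar x)-\varepsilon\le p\le f(\bar x)$. Take $\bar Z$ and $\bar c$ from Lemma 3.1, and set

$$
\varepsilon_0:=L(\bar x,\bar Z)+\langle\bar c,\bar x\rangle-p\ \ge0,\qquad \varepsilon_1:=-\langle\bar c,\bar x\rangle\ \ge0.
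$$

With this notation, (3.1) and the relation $\bar c\in C^*$ read

$$
\begin{aligned}
f(x)&\ge f(\bar x)+\langle \hat F^*(\bar Z)-\bar c,\,x-\bar x\rangle-\varepsilon_0 &&\text{for all } x\in\mathbb R^m,\\
\langle\bar c,x-\bar x\rangle&\le\varepsilon_1 &&\text{for all } x\in C.
\end{aligned}
$$

That is, $\hat F^*(\bar Z)-\bar c\in\partial_{\varepsilon_0}f(\bar x)$ and $\bar c\in N_C^{\varepsilon_1}(\bar x)$. Moreover,

$$
0\le\varepsilon_0+\varepsilon_1=L(\bar x,\bar Z)-p\le f(\bar x)-p\le\varepsilon, \tag{3.5}
$$

so $(\bar x,\bar Z)$ is feasible for SDD. For any feasible $(y,Z)$, taking the infimum over $x\in A$ in Theorem 3.2 and using (3.5) gives

$$
L(y,Z)\le p+\varepsilon\le L(\bar x,\bar Z)+\varepsilon. \qquad ∎
$$

The proof does not require the infimum $p$ to be attained. Also, Lemma 3.1 involves neither $\bar x$ nor ε, so one matrix $\bar Z$ serves for all $\varepsilon\ge0$ and all ε-approximate solutions.

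We close by showing that the error in Theorem 3.3 is the best possible.

**Example 3.4.** Let $\varepsilon>0$, and take

$$
m=n=1,\qquad C=\mathbb R_+,\qquad f(x)=x,\qquad F_0=1,\qquad F_1=0.
$$

Then $A=\mathbb R_+$, the cone $D=\mathbb R_+\times(-\mathbb R_+)$ is closed, and $\bar x=0$ is an ε-approximate solution of SDP.

For $y\ge0$ we have $\partial_{\varepsilon_0}f(y)=\{1\}$, and $-1\in N_C^{\varepsilon_1}(y)$ exactly when $y\le\varepsilon_1$. Thus SDD maximizes $L(y,Z)=y-Z$ over $[0,\varepsilon]\times\mathbb R_+$, and its optimal value is ε. For $Z\ge0$, the pair $(0,Z)$ is therefore an η-approximate solution of SDD if and only if

$$
\eta\ge\varepsilon+Z.
$$

No multiplier gives an error below ε, and $Z=0$ attains ε.

The example also explains the factor 2 in [4]. The multiplier used there is only required to satisfy $L(x,Z)\ge f(\bar x)-\varepsilon$ for all $x\in C$. Here this allows $Z=\varepsilon$, whose error is exactly 2ε.
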